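\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MyHeader}[1]{ \begin{flushleft}\textbf{#1}\end{flushleft} }
\newcommand{\E}{\mathbb{E}}

\title{Approximating the stockout probability of the lost sales (r,q) policy with arbitrary inventory level dependent demand is PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The lost sales $(r,q)$ model with constant lead time and inventory level dependent Poisson demand has a closed form solution when $q=1$. We show that for general $q$ it is PSPACE-hard to decide whether the store is out of stock at most 1\% or at least 99\% of the time. The input lists the demand rate of every level in binary. In our examples $q$ and the number of outstanding orders grow with the input, and the rates are not monotone and have exponentially large ratios. The proof stores a computation in the times remaining on the outstanding orders. \\
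\\
\emph{Keywords: Inventory, lost sales, multiple orders, equilibrium distribution, computational complexity}
\end{abstract}

\section{Introduction}

We are interested in how far exact analysis can go for a store whose demand rate $\lambda_l$ depends on its inventory level $l$. Johnston \cite{J1} derived equilibrium equations for such a store under an $(r,q)$ policy with constant lead time $\tau$. He solved them for $r=q=2$ with a constant rate, and for $q=1$ with arbitrary rates. In the second case the long run fraction of time at level $l$ is
\begin{equation}\label{eq:q1}
a(l)\ \propto\ \frac{1}{(r+1-l)!}\prod_{i=l+1}^{r+1}\tau\lambda_i .
\end{equation}
This can be evaluated in time polynomial in the number of digits of the data, however irregular the rates are. The same is true for every $q$ if lead times are independent and exponential, because the level is then a Markov chain on $r+q+1$ states. With general $q$ and a constant lead time, even a rough estimate is hard.

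\begin{theorem}\label{main}
Fix a language in $\mathsf{PSPACE}$. From a word of length $p$ one can compute, in time polynomial in $p$, integers $r,q$, a rational lead time $\tau$, and a list of positive rational rates $\lambda_1,\ldots,\lambda_{r+q}$ in binary, such that the lost sales system with these data satisfies
\[
a(r+1)\ge 1-2^{-p}\ \text{ if the word is in the language},\qquad
a(0)\ge 1-2^{-p}\ \text{ if it is not}.
\]
In particular it is $\mathsf{PSPACE}$-hard to distinguish $a(0)\le 0.01$ from $a(0)\ge 0.99$.
\end{theorem}

The systems we construct use seven positive rates, some exponentially large and some exponentially small, which are not monotone in $l$. Both $q$ and the number of outstanding orders grow polynomially with $p$. We make no claim for fixed $q\ge2$, or for constant or monotone rates, and we do not prove a matching upper bound.

For a constant demand rate, the case $r<q$ is classical \cite{HW}. Hill \cite{Hill} treats two outstanding orders numerically, and Johansen and Thorstenson \cite{JT} treat Erlang lead times. Johnston \cite{J2} bounds $a(0)$ for all $r$ and $q$, and Hu \cite{Hu} gives constant factor cost guarantees for $(r,q)$ policies. The hardness results of \cite{HK} for a single item and \cite{PT} for queueing networks concern optimal control. We know of no earlier hardness result for evaluating a given $(r,q)$ policy.

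The closest work is that of Gamarnik \cite{Ga}, who shows that comparing a stationary probability with a given rational is undecidable for constrained random walks and for certain multiclass queues. We take from him the idea that the halting of an embedded machine should decide the mean return time to an empty state, with random interruptions to keep that time under control. Braverman, Rojas and Schneider \cite{BRS} use space bounded computation to obtain lower bounds for invariant measures of noisy maps. In those settings one may design the transition rule. Here the rule is fixed, and we control only the mean of one exponential holding time for each level.

\section{Model}

We use the model of \cite{J1} with $\lambda_0=0$. At level $l\ge1$ a unit is sold at rate $\lambda_l$. An order for $q$ units is placed whenever stock on hand plus stock on order falls to $r$, and it is delivered $\tau$ later. Write
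\[
l=r+q-kq-j,\qquad 0\le j<q .
\]
We call $k$ the \emph{tier} and $j$ the \emph{phase}, and denote the level by $(k,j)$. The tier is the number of outstanding orders. A demand raises the phase by one, except that from $(k,q-1)$ it leads to $(k+1,0)$ and places an order. A delivery lowers the tier by one and keeps the phase.

The system regenerates whenever it leaves level $r+1=(0,q-1)$. A cycle consists of a \emph{busy period}, which lasts until tier $0$ is reached, followed by an \emph{idle period} in tier $0$. From any state there is probability at least $\exp(-\tau\max_l\lambda_l)$ of no demand for a time $\tau$, so cycles have finite mean. Hence $a(l)$ is the mean time per cycle at level $l$ divided by the mean cycle length.

\section{Procedure}

First we build a deterministic version of the store, the \emph{ideal machine}, with tiers $0,\ldots,n$. Its outstanding orders serve as a delay line memory, and it reaches tier $0$ exactly when a given computation accepts.

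The ideal machine repeats tier $n$ without placing an order, which a real store cannot do. We obtain this step from two additional orders that are due at almost the same time. The real store then follows the ideal machine for an exponentially long time.

Eventually noise destroys the computation, and we must also control what happens afterwards. A rare demand lets the store restart the computation from any state. The same demand can lead to a stockout of very long mean. Finally we choose the mean idle period to be much longer than the mean busy period of an accepting computation, and much shorter than that of any other.

\section{The ideal machine}

\subsection{A hard recurrence}

We are given a finite alphabet $\Sigma$ with a symbol $h$, a table $f:\Sigma^2\to\Sigma$ with $f(h,\cdot)=h$, and symbols $\sigma_0,\ldots,\sigma_{n-1}\ne h$, where $n\ge3$. Put
\[
\sigma_i=f(\sigma_{i-1},\sigma_{i-n}),\qquad i\ge n .
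\]
We say the recurrence \emph{halts} if $h$ occurs. If so, it occurs by index $|\Sigma|^n+n$, and all later terms equal $h$.

Every language in $\mathsf{PSPACE}$ reduces to this question by the usual tableau argument. Take a one-tape machine which idles after its verdict. Write its configurations as words of length $n+1$ with a marker at each end, concatenate them as $z_1z_2\cdots$, and let $z_0$ be a marker. Put $\sigma_i=(z_i,z_{i+1},z_{i+2})$. For $i\ge n$ the last entry is determined by $\sigma_{i-n}$ and the first two by $\sigma_{i-1}$. Let $f$ return $h$ instead when the new entry contains the accepting state.

\subsection{Codes}

Set
\[
M=n|\Sigma|,\quad A=3(n+1)M^3,\quad L=10A,\quad K=10L^2,\quad G=10nK,\quad Q=nG .
\]
Number the elements $(\alpha,j)$ of $\Sigma\times\mathbb{Z}_n$ from $1$ to $M$, with $(h,0)$ and $(h,1)$ last. The $k$th element receives the \emph{code}
\[
c(\alpha,j)=(n+1)(3M^3+2Mk^2+k)\in(A,2A],
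\]
and $j$ is its \emph{column}. This is a Sidon set in the manner of \cite{ET}: the sum of the $k$th and $k'$th codes determines $k+k'$ modulo $2M$, hence $k+k'$ and $k^2+k'^2$, and hence $\{k,k'\}$. It follows that a nonzero difference of codes determines both codes.

We write each row of $n$ symbols twice, with opposite signs:
\[
x_{2un+j}=c(\sigma_{un+j},j),\qquad x_{(2u+1)n+j}=-c(\sigma_{un+j},j),\qquad u\ge0,\ 0\le j<n .
\]
Call $(x,x')$ \emph{admissible} if $|x|=c(\alpha,j)$ and $|x'|=c(\beta,j-1)$ for some $\alpha,\beta,j$. For such a pair let $\phi(x,x')=-x$ if $x>0$, and $\phi(x,x')=c(f(\beta,\alpha),j)$ if $x<0$. Then $x_i=\phi(x_{i-n},x_{i-1})$ for $i\ge n$. Put
\[
C=c(h,0)+c(h,1),\qquad s(x,x')=x-x'+C .
\]
Since $C$ is the largest sum of two different codes, $s(x,x')$ is a multiple of $n+1$ in $[0,8A]$. It is zero only for the pair $(-c(h,1),c(h,0))$.

The number $s(x,x')$ determines the admissible pair. Indeed, the size of $x+(-x')$ shows how many of the two terms are positive. The Sidon property then gives the set $\{x,-x'\}$, and since $n\ge3$ the columns tell which term is $x$.

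\subsection{Order times}

Let $P_0$ be a sufficiently large absolute constant. Let $P$ be the least integer with $P\equiv C \pmod L$ and $P\ge\max(Q^2,p+1,P_0)$, and put
\[
\tau=P+\tfrac12,\qquad Z=2^P .
\]
We use without comment inequalities which hold once $P$ is large, such as $\tau^{10}\le Z^{1/10}$. Note that $n\le nM\le Q\le P^{1/2}$.

Let $\Delta(s)=\phi(x,x')-x$ if $s=s(x,x')$ for an admissible pair, and $\Delta(s)=0$ otherwise. Define
\begin{equation}\label{eq:w}
w(s)=L(L-s)-C+\Delta(s),\qquad n<s<L .
\end{equation}
Since $C$ and $|\Delta|$ are at most $4A$, the function $w$ is strictly decreasing, and $0<w<L^2$. Put $T_j=jG+x_j$ for $1\le j\le n$, and for $i>n$ put
\begin{equation}\label{eq:T}
s_i=(T_{i-n}+P-T_{i-1})\bmod L,\qquad T_i=T_{i-n}+P+w(s_i).
\end{equation}
We stop at the first index $i^*$ with $s_{i^*}=0$, and set $i^*=\infty$ if there is none.

By induction $s_i=s(x_{i-n},x_{i-1})$ and $T_i\equiv x_i \pmod L$. In particular a nonzero $s_i$ exceeds $n$, so $w(s_i)$ is defined. Thus $i^*$ is finite exactly when the recurrence halts, and then $i^*\equiv1\pmod n$ and $i^*\le 2|\Sigma|^n+7n$.

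With $W=P-C+L(L-C)$, which lies in $[P,2\tau]$, equation (\ref{eq:T}) becomes
\[
T_i-x_i=T_{i-n}-x_{i-n}+W-L(x_{i-n}-x_{i-1}).
\]
Sum this over $i=n+j,\ldots,tn+j$. Each column of the $x_i$ has the form $c,-c,c',-c',\ldots$, so any sum of consecutive entries has absolute value at most $2A$. This is the reason for writing rows twice. We obtain
\begin{equation}\label{eq:drift}
|T_{tn+j}-jG-tW|\le 2A+4AL\le L^2,\qquad 1\le j\le n,\quad tn+j<i^* .
\end{equation}

We also need one row before the first. For $j=n,n-1,\ldots,1$ in turn, choose the integer $w(j)$ and the time $T_{j-n}$ by
\[
0\le w(j)-(n+1-j)K<L,\qquad w(j)\equiv T_j-T_{j-1}-j \pmod L,
\]
\[
T_{j-n}=T_j-P-w(j).
\]
Now (\ref{eq:T}) holds also for $1\le i\le n$, with $s_i=i$. The function $w$ is strictly decreasing on $\{1,\ldots,L-1\}$ and is less than $nK+L$. The initial gaps $d_k=T_{k+1-n}-T_{k-n}$ satisfy
\begin{equation}\label{eq:d}
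|d_k-G-K|<2L,\qquad 1\le k\le n-1 .
\end{equation}
By (\ref{eq:drift}), (\ref{eq:d}) and $P\ge Q^2$, all the gaps $T_{i+1}-T_i$ are at least $G/2$.

\subsection{Running the machine}

Each of the tiers $1,\ldots,n$ has $Q$ \emph{blocks}, some of which are \emph{ticks}.
\begin{enumerate}
\item For $1\le j\le n-1$, the ticks of tier $n-j$ are the blocks $(j-1)G+1,\ldots,(j-1)G+d_{n-j}$.
\item The ticks of tier $n$ are the $L$ blocks $b(0)<\cdots<b(L-1)$, where $b(0)=K/2$ and $b(s)=d_{n-1}+1-w(s)$ for $s\ge1$.
\end{enumerate}
The machine goes through the ticks of its tier in order, spending one unit of time in each. After the last tick of a tier $k<n$ it places an order and starts tier $k+1$. After the last tick of tier $n$ it starts tier $n$ again, without an order. An order is delivered after time $\tau$, and moves the machine to the same point of the same block, one tier lower. The machine stops if it reaches tier $0$.

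At time $T_{1-n}$ it places order number $1-n$ and starts tier $1$. It then places orders at $T_{2-n},\ldots,T_0$, and first completes tier $n$ at time $T_0+L$. At that moment its orders are due in times
\[
\rho_j=T_{j-n}+\tau-T_0-L,\qquad 1\le j\le n .
\]
A \emph{lap} runs from a completion of tier $n$ to the next completion, or to the stop.

\begin{lemma}\label{ideal}
A) Every delivery occurs in the middle of a tick, and leads to a tick or to tier $0$. \\
B) A lap has at most $Q$ ticks. At each completion of tier $n$, the times remaining on the $n$ orders are distinct half-integers in $[\frac12,\tau-L]$. \\
C) If the recurrence halts, the machine stops within $Z$ laps. Otherwise it never stops.
\end{lemma}

\begin{proof}
Suppose that $1\le i\le i^*$ and that the orders before number $i$ were placed at the times $T_{1-n},\ldots,T_{i-1}$. The machine starts tier $n$ at time $T_{i-1}$, and completes $T_{i-n}+P-T_{i-1}$ ticks before the next delivery. This number is at least $L$: it equals $P-\sum_k d_k$ if $i=1$, and $T_{i-n}-T_{i-n-1}-w(s_{i-1})$ otherwise. The delivery occurs in the middle of block $b(s_i)$, which is also a tick of tier $n-1$.

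\MyHeader{Case 1 - $s_i\ne0$}

Counting the current one, $w(s_i)$ ticks of tier $n-1$ remain. Since $w(s_i)<G/2$, no other delivery intervenes. So order $i$ is placed at time $T_i$, and the lap has at most $2L+w(s_i)\le Q$ ticks.

\MyHeader{Case 2 - $s_i=0$}

The outstanding orders are numbers $tn+1,\ldots,tn+n$ for some $t$. As long as the machine meets only consecutive ticks, the $j$th of them arrives in block
\[
B_j=K/2+T_{tn+j}-T_{tn+1}.
\]
By (\ref{eq:drift}) we have $|B_j-(j-1)G-K/2|\le K/5$. By (\ref{eq:d}), all the blocks from $B_j$ to $B_{j+1}$ are therefore ticks of tier $n-j$. So the machine places no further order, and the $n$th delivery takes it to tier $0$.

\medskip
This gives A) and B). If $i^*$ is finite, the total running time is at most $2\tau(i^*+2)\le Z$, which gives C).
\end{proof}

\section{The demand rates}

Put $m=P^5$, $q=Qm+1$, $N=3n+9$ and $r=(N-1)q$. Level $0$ is then $(N,0)$. In tiers $1,\ldots,n$, block $b$ consists of the $m$ phases $(b-1)m+1,\ldots,bm$. The rates are
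\[
\begin{array}{l|l}
\text{level} & \text{rate}\\ \hline
(0,q-1), \text{ which is level } r+1 & Z^{-47}\\
\text{each level in a tick of tiers } 1,\ldots,n & m\\
(n+1,0) & \nu=Z^{25}\\
(n+2,0), \text{ the \emph{rest level}} & \varepsilon=Z^{-50}\\
(k,0) \text{ for } n+3\le k\le N-2, \text{ and } (N-2,q-1) & 1/\tau\\
(N-1,0) & \kappa=Z^{53}\\
\text{every other level } l\ge1 & Z^{100}
\end{array}
\]
There are $Nq$ rates of $O(P)$ bits each, so the system can be written down in polynomial time.

Levels with rate $Z^{100}$ are \emph{fast}. Levels with rate $\varepsilon$ or $1/\tau$ are \emph{slow}, and a \emph{slow demand} is a demand at such a level. A \emph{shortage} is a maximal period spent in tiers $N-1$ and $N$. We write $\delta=1/(100\tau)$.

\section{Following the ideal machine}

\begin{definition}
A state is \emph{ready} if the system is at the rest level and its orders are due in times $0<g<u_1<\cdots<u_n$, with $g\le2\delta$ and $|u_j-\rho_j|\le\frac1{10}$. The first two orders are the \emph{pair}, and the other $n$ are \emph{ordinary}.
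\end{definition}

\subsection{Trials}

A \emph{passage time} of a tier is the time needed to cross it if no delivery intervenes. For tier $n+1$ it has mean at most $\delta$ and variance at most $2/\nu^2$. An isolated delivery at the rest level is followed by a passage of tier $n+1$, which places a replacement order and returns the system to the rest level. We regard the replacement as the same order.

Trial $t$ begins when the first order of the pair is delivered. We attach to it independent passage times $D_{t,1},\ldots,D_{t,n+2}$, and let $X_t$ be the part of $D_{t,1}$ spent at $(n+1,0)$. Let $g,u_1,\ldots,u_n$ denote the current due times. There are two intended outcomes.

\MyHeader{Case 1 - Failure, $D_{t,1}<g$}

The system is back at the rest level before the second delivery. The $n+2$ orders are delivered and replaced one at a time, the $i$th after a delay $D_{t,i}$. The next trial begins with due times
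\begin{equation}\label{eq:fail}
g+D_{t,2}-D_{t,1},\qquad u_j+D_{t,j+2}-D_{t,1}.
\end{equation}

\MyHeader{Case 2 - Success, $X_t>g$}

The second delivery takes the system to $(n,0)$, with the ordinary orders due in times $u_j-g$. The system runs a lap, that is, it continues until it completes tier $n$ or reaches tier $0$. Completing tier $n$ places the first order of a new pair, and the second follows $D_{t,2}$ later. Let $u_j'$ be the times remaining on the ordinary orders at the end of the lap. These orders are now delivered and replaced one at a time. The next trial begins $\tau$ after the end of the lap, with due times
\begin{equation}\label{eq:succ}
D_{t,2},\qquad u_j'+D_{t,j+2}.
\end{equation}

The time between two laps, or before the first, is a \emph{pause}. A pause returns the system to the start of tier $n$ and leaves the ordinary due times almost unchanged.

\begin{lemma}\label{track}
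Start from a ready state and let $1\le R\le Z^{48}$. Except with probability at most $RZ^{-49}$, the following holds for $R$ trials, or until the busy period ends if that is sooner. Every trial runs as in Case 1 or Case 2. The $k$th lap goes through the same ticks as the $k$th ideal lap, with deliveries in the same ticks. Every trial lasts at most $3\tau$, and at least $\tau$ unless it ends the busy period.
\end{lemma}

\begin{proof}
Generate the demands in ticks from one Poisson process of rate $m$, which runs only while the system is in a tick. Each tick uses $m$ of its points. Generate the fast demands within laps in the same way. We exclude five events.
\begin{enumerate}
\item A demand occurs at the rest level within time $3\tau R$. This has probability at most $3\tau R\varepsilon$.
\item In some trial $X_t\le g\le D_{t,1}$. The variable $X_t$ has density at most $\nu$, and is independent of $g$ and of $D_{t,1}-X_t$, whose mean is at most $qZ^{-100}$. So the probability is at most $RqZ^{-75}$.
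\item The fast demands of some lap, at most $2q$ in number, take more than $\delta$ in total. By Markov's inequality the probability is at most $2RqZ^{-100}/\delta$.
\item For some $i$, a sum of the $D_{t,i}$ over consecutive $t\le R$ differs from its mean by more than $\delta$. Each sum has standard deviation at most $2/Z$, so by (\ref{eq:conc}) it does so with probability at most $3e^{-\delta Z/4}$.
\item Among the first $QR$ ticks, the duration of some $k\le2\tau$ consecutive ones differs from $k$ by more than $\frac1{20}$. The standard deviation is $\sqrt{k/m}\le2/P^2$, so each such event has probability at most $3e^{-P^2/80}$.
\end{enumerate}
The last two items are unions of at most $Z^{100}$ events. The total probability is at most $RZ^{-49}$.

Outside these events we argue by induction on time. By item 4, each $D_{t,i}$ is at most $2\delta$, and each sum of $D_{t,i}-D_{t,1}$ over consecutive $t$ is at most $2\delta$ in absolute value. So (\ref{eq:fail}) and (\ref{eq:succ}) give $g\le4\delta$. They also show that at each trial of a pause, and at its end, every ordinary due time is within $8\delta$ of its value at the start of the pause.

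An ordinary order lives through at most $2\tau$ ticks, $\tau$ laps and $\tau$ pauses. Between ticks of a lap, and at the start of each trial, its remaining time therefore differs from the ideal value by at most
\[
\tfrac1{10}+\tfrac1{20}+9\delta\tau<\tfrac14 .
\]
The ideal value is a half-integer. So the order is outstanding when the tick of its ideal delivery starts, and cannot be outstanding when that tick ends. By Lemma \ref{ideal}A the tick continues in the lower tier, unless that tier is $0$.

By Lemma \ref{ideal}B, the ordinary deliveries during a pause are at least $\frac15$ away from each other and from those of the pair. Each replacement takes at most $2\delta$, so the orders are indeed replaced one at a time. This completes the induction. The bounds on the length of a trial follow from the two cases.
\end{proof}

At the start of a busy period the system crosses tiers $1,\ldots,n$, places a pair, and continues as at the end of Case 2. The same estimates, with $R=1$ and at most $nq$ fast demands in item 3, give $|u_j-\rho_j|\le\frac1{20}+3\delta$. So, except with probability $Z^{-49}$, the system is in a ready state within time $2\tau$, with $g$ equal to a fresh passage time $D_{0,2}$.

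\subsection{Time needed to finish the computation}

\begin{lemma}\label{finish}
Suppose the recurrence halts. \\
A) A busy period lasts longer than $Z^{34}$ with probability at most $Z^{-14}$. \\
B) From a ready state with $g\le Z^{-2}$, the busy period ends within time $Z^{49}$ with probability at least $\frac13$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{track} with $R=Zk$. By Lemma \ref{ideal}C, the busy period ends within $R$ trials unless the exceptional event occurs or one of the first $Z$ pauses begins with $k$ failures.

Consider a pause whose first trial has $g=D_{t,2}$. By (\ref{eq:fail}), $k$ failures require the random walk with steps $D_{v,2}-D_{v+1,1}$, $v\ge t$, to stay positive for $k$ steps. These steps are symmetric and independent, and are independent of the event that trial $t$ was a given success. By (\ref{eq:SA}) the probability is at most $k^{-1/2}$.

For A) take $k=Z^{32}$. The total probability excluded is at most $Z^{-49}+Z^{-16}+Z\cdot Z^{-16}\le Z^{-14}$, and the time used is at most $2\tau+3\tau Z^{33}$.

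For B) take $k=Z^{47}$. In the first pause, $k$ failures require $\sum_{v=1}^k(D_{v,2}-D_{v,1})>-g$. This sum is symmetric, and by (\ref{eq:dens}) its density is at most $\nu/\sqrt k=Z^{3/2}$. So that event has probability at most $\frac12+Z^{-1/2}$. The other exclusions add $Z^{-1}+Zk^{-1/2}$, and the time used is at most $3\tau Z^{48}$.
\end{proof}

\section{Arbitrary states}

The estimates in this section hold whether or not the state represents a computation.

\subsection{Slow demands}

\begin{definition}
A state is \emph{quiet} if the system is at the rest level and no delivery is due within time $n+4$. A shortage is \emph{spread} if, when it begins, the $N-1$ due times are at least $1/\tau$ and differ from each other by at least $1/\tau$.
\end{definition}

\begin{lemma}\label{quiet}
Start from any state of a busy period outside a shortage. \\
A) With probability at least $1/e$, no shortage begins in $[0,\tau]$ and the inventory at time $\tau$ is at or above the rest level. \\
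B) With probability at least $\frac1{10}$, within time $2\tau$ the busy period ends or a quiet state is reached.
\end{lemma}

\begin{proof}
With probability at least $1/e$ there is no slow demand in $[0,\tau]$. Then no shortage begins, and the inventory cannot pass from the rest level to below it. Nor can it remain below the rest level throughout. For then the first new order would lead to a slow level, no second order could follow, and the tier at time $\tau$ would be at most $1$. This proves A).

On this event at most $n+2$ orders are outstanding at time $\tau$. So $[\tau,2\tau]$ contains an open interval $I$ of length $\tau/(n+3)$ with no delivery, and $I$ is known at time $\tau$. Without deliveries, the mean time to reach the rest level from tiers $1,\ldots,n+1$ is at most $nQ+1\le|I|/4$. Hence, with conditional probability at least $\frac12-\varepsilon\tau$, either the busy period has ended or the system is at the rest level at the midpoint of $I$. That state is quiet.
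\end{proof}

\begin{lemma}\label{steer}
Start from a quiet state. Within time $2\tau$, \\
A) a ready state with $g\le Z^{-2}$ is reached with probability at least $Z^{-52.5}$, and \\
B) a spread shortage begins with probability at least $Z^{-50.5}$. \\
In both events the busy period continues throughout.
\end{lemma}

\begin{proof}
We prescribe all the slow demands. To \emph{order at time $t$} means that a slow demand occurs in $[t,t+1/\tau]$ and that the fast levels which follow take at most $Z^{-3}$. In both cases we first order at times $1,\ldots,n+3$. These extra orders keep the tier at least $n+3$ until time $\tau+1$, so the old orders are delivered without being replaced.

\MyHeader{Case A - A ready state}

Order at time $n+4$. Complete a pair by a slow demand within $Z^{-2}/2$ of that order, with the same condition on the fast levels. Then order at the times $n+4+\rho_j$, all of which precede $\tau-1$. At most $3n+7=N-2$ orders are ever outstanding, so each of these orders needs only one slow demand. Allow no further slow demand until the pair is due. By then the old and extra orders have been delivered, and the state is ready with $g\le Z^{-2}$.

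\MyHeader{Case B - A spread shortage}

Wait until time $\tau$, when only the extra orders remain. Order at the times $\tau+i/(10n)$ for $1\le i\le2n+5$. The last of these leaves tier $N-2$ and needs a second slow demand, which we require within $1/\tau$ of reaching $(N-2,q-1)$. A shortage then begins before time $\tau+\frac12$, and it is spread.

\medskip
Each case has at most $3n+10$ stages, a stage being a prescribed slow demand with the wait before it and the fast levels after it, or the final wait. Given the earlier stages, each has probability at least $\tau^{-3}$, apart from a further factor $\varepsilon$ for the first and $Z^{-2}$ for the completion of the pair. Since $n\le P^{1/2}$, we have $\tau^{-3(3n+10)}\ge Z^{-1/2}$.
\end{proof}

\subsection{Expected length of a shortage}

\begin{lemma}\label{short}
Given the state in which it begins, a shortage has mean length at most $Z^{54}$. A spread shortage has mean length at least $Z^{52}$.
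\end{lemma}

\begin{proof}
A shortage begins at $(N-1,0)$ with an order $\alpha$. If no delivery intervenes, a passage of tier $N-1$ of length $Y_0$ places an order $\beta$ and leads to level $0$. From then on every delivery is followed by a passage and a replacement. The shortage ends when a delivery interrupts a passage.

Assign independent passage times to the orders in advance, with $Y_1,Y_3,\ldots$ for $\alpha$ and $Y_2,Y_4,\ldots$ for $\beta$. The time from the $t$th replacement of $\alpha$ to the $t$th delivery of $\beta$ is the symmetric random walk
\[
S_t=\sum_{v=1}^t(Y_{2v-2}-Y_{2v-1}).
\]
Let $\theta$ be the first $t\ge1$ with $S_t\notin(0,\tau)$. The shortage is over by the $\theta$th delivery of $\beta$. Every completed passage is shorter than $\tau$, so the shortage lasts at most $2\tau\theta$.

By (\ref{eq:SA}), $\Pr(\theta>t)\le t^{-1/2}$. Put $k=(2\tau\kappa)^2$. By (\ref{eq:dens}), from any starting point the walk lies in $(0,\tau)$ after $k$ more steps with probability at most $\frac12$. Hence
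\[
\E\theta\le 1+2\sqrt k+k\sum_{i\ge1}k^{-1/2}2^{1-i}\le5\sqrt k ,
\]
and the mean length is at most $20\tau^2\kappa\le Z^{54}$.

Now let the shortage be spread, and put $R=Z^{104}$. By (\ref{eq:SA}), $S_1,\ldots,S_R$ are positive with probability at least $1/(2\sqrt R)$. For each order, the sum of its first $t\le R+1$ passage times has standard deviation at most $2/Z$. By (\ref{eq:conc}), all these sums are within $\delta$ of their means, except with probability $3N(R+1)e^{-\delta Z/4}$.

When they are, every passage takes at most $3\delta$. Also successive deliveries, other than $\alpha$ followed by $\beta$, remain at least $1/\tau-4\delta=96\delta$ apart. So with probability at least $1/(3\sqrt R)$ no passage is interrupted before the $R$th delivery of $\beta$. The mean length is then at least $\tau\sqrt R/3\ge Z^{52}$.
\end{proof}

\section{Average fraction of time spent at levels $r+1$ and $0$}

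We can now prove Theorem \ref{main}. Let $V$ be the time that a busy period spends in shortages, and $U$ the rest of its length. The mean time per cycle at level $r+1$ is $Z^{47}$, and the mean idle period is at most $Z^{47}+1$.

We cover the time outside shortages by \emph{attempts}. An attempt lasts $4\tau$, or until the busy period ends. The next begins at the first moment afterwards at which the system is outside a shortage. Lemmas \ref{quiet}B and \ref{steer} apply to each attempt, conditionally on the past.

\MyHeader{Case 1 - The recurrence halts}

With probability at least $Z^{-52.5}/10$, an attempt ends the busy period or reaches a ready state with $g\le Z^{-2}$. From such a state we apply Lemma \ref{finish}B, and resume the attempts if the busy period survives for time $Z^{49}$. So from any state, the mean remaining time of the busy period outside shortages is at most
\[
3\,(40\tau Z^{52.5}+Z^{49})\le Z^{53}.
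\]
By Lemma \ref{finish}A,
\[
\E U\le Z^{34}+Z^{-14}Z^{53}\le Z^{40}.
\]

Every shortage lies within an excursion of the inventory below the rest level. Excursions begin at rate $\varepsilon$ while the system is at that level, so their mean number is at most $\varepsilon\E U$. Apply Lemma \ref{quiet}A at the start of an excursion and at the end of each shortage. It shows that an excursion contains on average at most $e$ shortages. Lemma \ref{short} now gives
\[
\E V\le e\,\varepsilon\,Z^{40}Z^{54}\le3Z^{44}.
\]
Therefore
\begin{equation}\label{eq:yes}
a(r+1)\ge\frac{Z^{47}}{Z^{47}+1+\E U+\E V}\ge1-Z^{-2}.
\end{equation}

\MyHeader{Case 2 - The recurrence does not halt}

Use Lemma \ref{track} with $R=Z^{48}$. With probability at least $\frac12$, the busy period contains $Z^{48}$ trials before any shortage, each of length at least $\tau$. So $\E U\ge Z^{48}$.

The mean number of attempts is at least $\E U/(4\tau)$, and only one attempt can end the busy period. So on average at least $\E U/(40\tau)-1$ attempts reach a quiet state within their first $2\tau$ units of time. By Lemmas \ref{steer}B and \ref{short},
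\[
\E V\ge\Big(\frac{\E U}{40\tau}-1\Big)Z^{-50.5}Z^{52}\ge Z\,\E U\ge Z^{49}.
\]
The fraction of time outside shortages is thus at most $Z^{-1}+2Z^{-2}$.

At most $N$ orders are placed per lead time, so the long run sales rate $\sum_l a(l)\lambda_l$ is at most $Nq/\tau$. All rates in tier $N-1$ are at least $\kappa$, so the fraction of time in that tier is at most $Nq/(\tau\kappa)\le Z^{-2}$. Therefore
\begin{equation}\label{eq:no}
a(0)\ge1-2/Z .
\end{equation}

Since $Z\ge2^{p+1}$, inequalities (\ref{eq:yes}) and (\ref{eq:no}) prove the theorem.
\begin{flushright} $\qed$ \end{flushright}

\section{Application to costs and formulas}

In Case 1 the average inventory is at least $(r+1)/2$, and in Case 2 it is at most $2(r+q)/Z\le4(r+1)/Z$. This gives a lower bound for holding costs.

\begin{corollary}
For systems given as in Theorem \ref{main}, it is $\mathsf{PSPACE}$-hard to approximate the average inventory within any constant factor.
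\end{corollary}

One might still hope to extend (\ref{eq:q1}) by a formula with exponentially many terms, such as a sum over permutations of the outstanding orders divided by a normalizing constant.

\begin{corollary}
Let $F_1$ and $F_2$ be integer valued, polynomial time computable functions of a system and a binary string $y$. Suppose that for all systems given as in Theorem \ref{main}, the ratio $\sum_yF_1/\sum_yF_2$ is within $\frac13$ of $a(0)$, where $y$ runs over the strings of a fixed polynomial length. Then $\mathsf{PP}=\mathsf{PSPACE}$.
\end{corollary}

\begin{proof}
The sign of $(\sum_yF_2-2\sum_yF_1)\sum_yF_2$ separates the two cases of the theorem. This product is again an exponential sum of polynomial time computable integers, and testing whether such a sum is positive is in $\mathsf{PP}$ \cite{FFK}.
\end{proof}

\section{Appendix}

We collect three standard estimates used above.

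\subsection{Deviations of a sum of exponential random variables}

Let $Y$ be a sum of independent exponential variables with means $\mu_i$, whose standard deviation is at most $s$. Then
\begin{equation}\label{eq:conc}
\Pr(|Y-\E Y|>x)\le3e^{-x/(2s)} .
\end{equation}
Indeed, for $z=\pm1/(2s)$ we have $|z\mu_i|\le\frac12$, and so $e^{-z\mu_i}/(1-z\mu_i)\le e^{z^2\mu_i^2}$. Thus $\E e^{z(Y-\E Y)}\le e^{1/4}$, and Markov's inequality applies.

\subsection{Density of a sum}

The sum of $k\ge2$ independent exponential variables of rate $\lambda$ has density at most
\begin{equation}\label{eq:dens}
\lambda\,\frac{(k-1)^{k-1}e^{-(k-1)}}{(k-1)!}\le\frac{\lambda}{\sqrt{2\pi(k-1)}}\le\frac{\lambda}{\sqrt k}.
\end{equation}
The bound persists when an independent random variable is added.

\subsection{Symmetric random walks}

Let $S_t$ be a random walk from $0$ with independent, identically distributed, symmetric and continuous steps. Sparre Andersen's theorem \cite[XII.7]{Fe} gives the equality in
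\begin{equation}\label{eq:SA}
\frac1{2\sqrt k}\le\Pr(S_1>0,\ldots,S_k>0)=\binom{2k}{k}4^{-k}\le\frac1{\sqrt k}.
\end{equation}

\begin{thebibliography}{99}

\bibitem{BRS} M. Braverman, C. Rojas and J. Schneider, Tight space-noise tradeoffs in computing the ergodic measure, \emph{Sbornik: Mathematics} 208 (2017).

\bibitem{ET} P. Erd\H{o}s and P. Tur\'an, On a problem of Sidon in additive number theory, and on some related problems, \emph{J. London Math. Soc.} 16 (1941), 212--215.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{FFK} S. Fenner, L. Fortnow and S. Kurtz, Gap-definable counting classes, \emph{J. Comput. System Sci.} 48 (1994), 116--148.

\bibitem{Ga} D. Gamarnik, Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results, arXiv:math/0204268.

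\bibitem{HW} G. Hadley and T. M. Whitin, \emph{Analysis of Inventory Systems}, Prentice-Hall, 1963.

\bibitem{HK} N. Halman, D. Klabjan, M. Mostagir, J. Orlin and D. Simchi-Levi, A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand, \emph{Math. Oper. Res.} 34 (2009), 674--685.

\bibitem{Hill} R. M. Hill, Numerical analysis of a continuous-review lost-sales inventory model where two orders may be outstanding, \emph{European J. Oper. Res.} 62 (1992), 11--26.

\bibitem{Hu} M. Hu, A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems, arXiv:2610.34576.

\bibitem{JT} S. G. Johansen and A. Thorstenson, The $(r,q)$ policy for the lost-sales inventory system when more than one order may be outstanding, Working Paper L-2004-03, Aarhus School of Business, 2004.

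\bibitem{J1} B. Johnston, The equilibrium equations for the lost sales $(r,q)$ policy with inventory level dependent demand and multiple outstanding orders, arXiv:1206.2291.

\bibitem{J2} B. Johnston, Bounds on performance measures for the $(r,q)$ lost sales system with Poisson demand and constant lead time, arXiv:1309.4835.

\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis, The complexity of optimal queuing network control, \emph{Math. Oper. Res.} 24 (1999), 293--305.

\end{thebibliography}

\end{document}
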